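# Avalanches of surfacings in cloud-based consensus with promises

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often an agent contacts the cloud under the self-triggered consensus algorithm of Bowman, Nowzari and Pappas, with linear promises $f(x)=cx$, $c\ge1$. The only guarantee available so far is the one imposed by the dwell time $\delta$. We show that it is attained. For every small $\delta$, we construct a network of $O(\log(1/\delta))$ agents, of degree at most six, and an initial state from which one agent surfaces every $\delta$ seconds. This continues for a time that does not shrink with $\delta$, during which no agent changes its velocity.

The example uses local disagreements of very different sizes, and we determine how different they must be. Count only the surfacings at which the local disagreement is at least a fraction $\varepsilon$ of its a priori bound. With no dwell time, degrees at most $\Delta\ge6$, and $\varepsilon$ small in terms of $\Delta$, the worst-case count for one agent in a unit of time is $\exp\Theta\big(\sqrt{\ln\Delta\,\ln(1/\varepsilon)}\big)$.

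Finally, with no dwell time and any tuning parameter $\sigma\in(0,1)$, two agents with staggered starts can exhibit Zeno behavior. A deadband excludes this and, for $\sigma<1$, gives approximate consensus in finite time.

## 1 Introduction

This paper concerns vehicles that exchange information only through a cloud server, and only while surfaced. Before diving, a vehicle must decide when to come back up. It knows the plan of each neighbor until that neighbor next surfaces, but no further.

Bowman, Nowzari and Pappas [1] bridge this gap with *promises*. Every agent publishes a bound on its future speed, and stays submerged as long as its neighbors' bounds certify that its own motion is useful. A dwell time $\delta$ rules out Zeno behavior and limits each agent to about $1/\delta$ surfacings per second. The simulations of [1] use $\delta=10^{-8}$, yet their agents surface only a few times per second. One may therefore hope for a much better guarantee, depending only on the degree or growing moderately with the size of the network.

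No such guarantee holds. When a fast agent surfaces, a slow neighbor soon loses its certificate and must surface too, even if nothing has changed. An agent with two fast neighbors must answer both. We arrange for this doubling to repeat along a chain, producing an *avalanche* of surfacings.

*Literature review:* Event- and self-triggered consensus is surveyed in [2]. Promises, and the device of stopping until a dwell time has elapsed, come from team-triggered control [3]. Cloud access rules with time-dependent thresholds appear in [4] and, for general linear agents, in [5]. The state-dependent rule of [6] did not exclude Zeno behavior. The authors of [1] state, without an example, that their rule is also susceptible to it when there is no dwell time. They close by asking about approximate consensus and about dispensing with the dwell time.

De Persis and Frasca [7] obtain approximate consensus with a deadband $\eta$, for unit-speed agents that poll their neighbors directly. They guarantee $O(\Delta/\eta)$ events per agent and unit time. We borrow their deadband. The lower bounds of [8, 9] are polynomial in the network size and concern the number of updates that averaging needs to converge, which is a different quantity from ours.

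Chaining gadgets that double the number of messages is the classical way to make the asynchronous Bellman–Ford algorithm exponential [10]. There an adversary chooses the timing. Here the algorithm computes every surfacing time, and we choose only the network and its initial state.

*Statement of contributions:* All results concern linear promises with $c\ge1$.

- We construct an execution in which $9n+4$ agents, of degree at most six, make one of their number surface $2^{n+1}$ times at equal spacing in less than a second. This works for every $\sigma\in[0,1]$. The spacing may equal $\delta$. When it exceeds $\delta$, the avalanche persists on an open set of initial states.
- We prove an upper bound on the number of surfacings at relative resolution $\varepsilon$ that depends on neither the number of agents nor $\delta$. For $\delta=0$, $\Delta\ge6$ and small $\varepsilon$, it matches the construction up to a constant factor in the exponent.
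- We show that the dwell time cannot simply be deleted when $0<\sigma<1$ and starts may be staggered. For $\sigma<1$, a deadband can replace it if approximate consensus suffices. The surfacing rate then grows more slowly than any power of $1/\eta$.

## 2 Problem Statement

Consider $N\ge2$ agents $\dot x_i=u_i$, $x_i\in\mathbb R$, on a connected undirected graph with Laplacian $L$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $d_{\max}=\max_i d_i$. Define the *residual* of agent $i$ and the objective by

$$r_i=\sum_{j\in\mathcal N_i}(x_j-x_i),\qquad V=\tfrac12x^TLx .$$

Then $\dot V=-\sum_iu_ir_i$. We write $y_+=\max\{y,0\}$.

### 2.1 Cloud communication model and algorithm

For each agent $j$, the cloud stores its last surfacing time and position, its control $u_j$, an expiration time $t_j^{\rm expire}$, its next surfacing time $t_j^{\rm next}$ and a promise $M_j$. An agent *holds* the promises that it downloaded at its last surfacing. The parameters are

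$$\sigma\in[0,1],\qquad c\ge1,\qquad 0\le\delta\le1\le t_{\max}<\infty,$$

and we put $\kappa=1+c$. Under Algorithm 1 of [1] with $f(x)=cx$, an agent $i$ that surfaces at time $t$ proceeds as follows.

1. It sets $u_i^\star=r_i(t)$. It obtains $u_i$ by limiting the magnitude of $u_i^\star$ to the smallest of its promises held by a neighbor. Its new promise is $M_i=c|u_i^\star|$.

2. If $u_i=0$, it sets $t^{\rm ideal}=\infty$. Otherwise, with $e=\operatorname{sgn}u_i$, it forms the *margin*

$$\rho(s)=|r_i(t)|-d_i|u_i|(s-t)+\sum_{j\in\mathcal N_i}\Big[e\,u_j\big(\min\{s,t_j^{\rm expire}\}-t\big)_+-M_j\big(s-t_j^{\rm next}\big)_+\Big] \tag{1}$$

   and computes

$$T^\star=\inf\{s\ge t:\rho(s)<0\},\qquad T^{\rm total}=\inf\Big\{s\ge t:\int_t^s\rho<0\Big\},$$

$$t^{\rm ideal}=(1-\sigma)T^\star+\sigma T^{\rm total}.$$

3. It sets $t_i^{\rm expire}=\min\{t^{\rm ideal},t+t_{\max}\}$ and $t_i^{\rm next}=\max\{t_i^{\rm expire},t+\delta\}$. It moves with velocity $u_i$ until $t_i^{\rm expire}$ and then rests until $t_i^{\rm next}$.

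The quantity $-|u_i|\rho(s)$ is the maximum of $-u_ir_i$ over the neighbors' reachable sets. Thus $T^\star$ and $T^{\rm total}$ are the times in Definitions 1 and 2 of [1].

Initialization and ties are not specified in [1], so we fix them here. Initially $u_i=u_i^\star(0)$, and all neighbors of $i$ hold the promise $M_i=c|u_i^\star(0)|$. Also $t_i^{\rm expire}=t_i^{\rm next}=t_i^0$, the first surfacing time. **Except in Proposition 3, all agents first surface at $t_i^0=0$.** Simultaneous surfacings are served in order of index.

Every dive has positive length. The execution is therefore defined up to the first accumulation point of surfacing times, if there is one. We only count surfacings in compact intervals before that point.

**Lemma 1.** *Over every initial part of every dive, $\int u_ir_i\ge0$. Consequently, at all times,*

$$|r_i|\le R:=\sqrt{2d_{\max}V(x(0))}.$$

*Proof.* By step 1, the neighbors of $i$ obey the promises that $i$ holds. Hence $e\,r_i\ge\rho$ on $[t,t_i^{\rm expire}]$, and the first claim follows from $t_i^{\rm expire}\le T^{\rm total}$. Summing over dives gives $V\le V(x(0))$. Finally, $r_i^2\le2d_iV$ by the Cauchy–Schwarz inequality. ∎

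**Definition 1.** For $\varepsilon\in(0,1]$, a surfacing of agent $i$ at time $t$ is *$\varepsilon$-significant* if $|r_i(t)|\ge\varepsilon R$. Let $S(\Delta,\varepsilon)$ be the largest number of $\varepsilon$-significant surfacings of one agent in an interval of length at most one. The supremum is over all connected graphs with $d_{\max}\le\Delta$, all numberings of the agents, and all initial states with $R>0$.

**Problem 1.** Determine the growth of $S(\Delta,\varepsilon)$. In particular, decide whether the bound $1+1/\delta$ can be improved.

## 3 Worst-Case Trigger Analysis

### 3.1 Building an avalanche

Suppose that an agent has a constant residual $a>0$ and that a neighbor moves at speed $B\gg a$ in the same direction. Once that neighbor surfaces, it might reverse at speed $cB$. The agent's margin then falls at rate $\kappa B$ and is exhausted after time $a/(\kappa B)$. Ratios of residuals thus act as programmable delays.

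We attach $m$ relays to a periodically surfacing agent and tune their delays so that they answer it at different phases. A much slower agent, attached to all the relays, surfaces $m$ times per period and drives the next stage. Additional leaves keep all these residuals constant.

**Proposition 1.** *Let $m\ge2$ and $n\ge1$ be integers. Let $h>0$ satisfy $h\ge\delta$ and*

$$H:=h(1+m+\dots+m^n)<\frac1{(2m+4)\kappa}. \tag{2}$$

*There are a connected graph with $3(m+1)n+4$ agents and $d_{\max}\le2m+2$, a numbering of the agents, and an initial state with the following properties.*

1. *One agent surfaces at the times $0,h,2h,\dots,H$.*
2. *All velocities are constant on $[0,H]$, and every surfacing in $[0,H]$ has $|r_i|\ge1$.*
3. *If $h>\delta$, that agent surfaces at least $H/h$ times in $[0,H]$ from every sufficiently close initial state.*
4. *The choice $h=1/(8\kappa m^{n+1})$ satisfies (2) and gives $R\le m^{(n+10)^2}$.*

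*Proof.* See Appendix A. ∎

**Remark 3.1.** Let $0<\delta<1/(24\kappa)$. Take $m=2$, $h=\delta$, and the largest $n$ allowed by (2). Then $2H+\delta\ge1/(8\kappa)$, so $H\ge1/(24\kappa)$. Hence at most $9\log_2(1/\delta)$ agents, of degree at most six, keep one agent at the dwell-time limit for a time independent of $\delta$.

**Remark 3.2.** None of these surfacings after time zero changes a control. Periodic sampling with period $1/(4m+4)$ is convergent, because this period is below $2/\lambda_{\max}(L)$. It produces the same trajectory on $[0,H]$ with one surfacing per agent.

### 3.2 Limiting an avalanche

Each stage of the construction needs a larger ratio of residuals than the slower stage that drives it. The next result shows that such a cost is unavoidable on every graph. Put

$$D=9(\Delta+1),\qquad \ell=1+\Big\lceil2\sqrt{\log_D(2/\varepsilon)}\Big\rceil. \tag{3}$$

**Proposition 2.** *If $d_{\max}\le\Delta$ and $R>0$, each agent makes at most $\kappa\ell D^\ell$ $\varepsilon$-significant surfacings in any interval of length at most one. This holds for every $\delta$, including $\delta=0$.*

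*Proof.* See Appendix B. ∎

### 3.3 Zeno behavior

If surfacings of all sizes are counted and starts may be staggered, as in the simulations of [1], there is no finite bound even for two agents.

**Proposition 3.** *Let $\delta=0$ and $0<\sigma<1$. For two adjacent agents at initial distance one, there are first surfacing times $0<t_1^0<t_2^0$ for which both agents surface infinitely often in finite time.*

*Proof.* See Appendix C. ∎

### 3.4 The worst-case surfacing rate

We can now answer Problem 1. We use the convention $1/0=\infty$.

**Theorem 3.3.** *Let $\Delta\ge6$, $\varepsilon\in(0,1]$ and $m=\lfloor\Delta/2\rfloor-1$, and let $D,\ell$ be as in (3). For all parameters allowed in Section 2.1,*

$$\min\Big\{\frac1{8\kappa m^2\delta},\ m^{-11}e^{\sqrt{\ln m\,\ln(1/\varepsilon)}}\Big\}\le S(\Delta,\varepsilon)\le\min\Big\{1+\frac1\delta,\ \kappa\ell D^2e^{2\sqrt{\ln D\,\ln(2/\varepsilon)}}\Big\}.$$

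*In particular, if $\delta=0$ and $\varepsilon\le\Delta^{-144}$, then*

$$\ln S(\Delta,\varepsilon)=\Theta\Big(\sqrt{\ln\Delta\,\ln(1/\varepsilon)}\Big),$$

*with constants that depend only on $c$.*

*Proof.* The upper bound follows from the dwell time and Proposition 2, since $\ell\le2+2\sqrt{\log_D(2/\varepsilon)}$.

For the lower bound, let $n$ be the largest integer such that

$$n+10\le\sqrt{\log_m(1/\varepsilon)}\qquad\text{and}\qquad 8\kappa m^{n+1}\delta\le1 .$$

Since $n+1$ violates one of these conditions, the claimed bound is at most $m^n$.

If $n\le0$, two adjacent agents suffice, because their surfacings at time zero have $|r_i|=R$. If $n\ge1$, apply Proposition 1 with $h=1/(8\kappa m^{n+1})\ge\delta$. Then $\varepsilon R\le1$, so one agent makes more than $m^n$ $\varepsilon$-significant surfacings in $[0,H]\subset[0,1]$.

The last assertion follows because $\ln m$ and $\ln D$ are within constant factors of $\ln\Delta$, and $\varepsilon\le\Delta^{-144}$ gives $\sqrt{\log_m(1/\varepsilon)}\ge12$. ∎

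The theorem also gives the price of replacing the dwell time by a deadband. For $\eta>0$, modify step 1 by setting $u_i^\star=0$ whenever $|r_i(t)|<\eta$.

**Corollary 3.4.** *Let $\delta=0$, $\sigma<1$ and $d_{\max}\le\Delta$. Use a deadband $0<\eta\le R$, and put $\varepsilon=\eta/R$.*

1. *Each agent surfaces at most $2+\kappa\ell D^\ell$ times in any unit interval, so there is no Zeno behavior.*
2. *All motion stops in finite time, at a state with $|r_i|<\eta$ for every $i$.*
3. *For $\Delta\ge6$, the lower bound of Theorem 3.3 also holds for this algorithm.*

*Proof.* The proofs of Lemma 1 and Proposition 2 apply unchanged. A surfacing with $|r_i|<\eta$ is followed by a dive of length $t_{\max}\ge1$, which gives the first claim. The third holds because a deadband $\eta\le1$ does not affect the execution of Proposition 1 on $[0,H]$.

For the second claim, consider a dive with $u_i\ne0$. Every promise is zero or at least $\eta$, so $|u_i|\ge\eta$. Moreover,

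$$\rho(s)\ge\eta-\kappa\Delta R(s-t).$$

The dive therefore lasts at least $\tau_0=\eta/(\kappa\Delta R)$, and $G(s)=\int_t^s\rho$ satisfies $G(t+\tau_0)\ge\eta\tau_0/2$.

Since $\delta=0$ and $|u_j|\le M_j$, the margin is concave. Thus $G$ increases up to $T^\star$, is concave afterwards, and vanishes at $T^{\rm total}$. It follows that $G\ge(1-\sigma)\eta\tau_0/2$ on $[t+\tau_0,t^{\rm ideal}]$. Over the whole dive,

$$\int u_ir_i\ge(1-\sigma)\eta^2\tau_0/2 .$$

By Lemma 1 and $V\ge0$, there are finitely many such dives.

Suppose that $|r_i|\ge\eta$ in the final state. Agent $i$ then promises $c|r_i|$ at every later surfacing. Once all its neighbors hold that promise, it moves again, which is a contradiction. ∎

## 4 Examples

One stage of the construction can be checked by hand. Take $\sigma=0$, $c=1$, $m=2$, $n=1$ and $h=0.02$. The procedure of Appendix A gives the following four agents, in addition to nine auxiliary ones.

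| Agent | Residual | Surfacing times in $(0,0.06]$ |
|---|---|---|
| $P_1$ | $3904$ | $0.06$ |
| $X_{1,1}$ | $125$ | $0.036$ |
| $X_{1,2}$ | $\approx299.4$ | $\approx0.05833$ |
| $P_0$ | $1$ | $0.02,\ 0.04,\ 0.06$ |

At time $0.02$, agent $P_0$ learns that $X_{1,1}$ will surface at $0.036$. From then on its margin of $1$ falls at rate $250$, so it returns at $0.04$. In the same way, $X_{1,2}$ brings it back at $0.06$.

Now take the values $c=1$, $\delta=10^{-8}$ and $t_{\max}=5$ from [1], with any $\sigma$. Proposition 1 applies with $m=2$, $n=21$ and $h=\delta$. In a network of 193 agents, one agent surfaces $2^{22}=4{,}194{,}304$ times within $0.042$ seconds.

This instance limits what can be proved about the algorithm, but it is not a prediction for a physical fleet. Its residuals span more than a hundred orders of magnitude. By Proposition 2, at bounded degree the required range must grow faster than any power of the number of surfacings.

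## 5 Conclusion

For the algorithm of [1] with $f(x)=cx$, $c\ge1$, the dwell-time bound is attained by logarithmically many agents of bounded degree. Without a dwell time, and for $\Delta\ge6$, the worst-case rate at small resolution $\varepsilon$ is $\exp\Theta\big(\sqrt{\ln\Delta\,\ln(1/\varepsilon)}\big)$. The same rate governs the variant with a deadband.

The lower bounds concern this trigger rather than the cloud model itself, and they describe a transient. We leave open the constant in the exponent, the worst long-run average rate, and the behavior from random initial states.

## A Proof of Proposition 1

We prescribe a schedule and then choose residuals that make the algorithm follow it.

### A.1 Tuning one dive

Here $s\ge0$ is the time elapsed since surfacing. Call a function *simple* if it has the form $a-\sum_jb_j(s-s_j)_+$, with $a>0$ and $b_j,s_j\ge0$. For a nonconstant simple margin $\rho$, let

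$$\Phi[\rho]=(1-\sigma)T^\star+\sigma T^{\rm total}.$$

Both $\rho$ and $\int_0^s\rho$ have exactly one positive zero, and they change sign there. Hence $\Phi$ is continuous in the parameters. Concavity gives $\int_0^{2T^\star}\rho\le2T^\star\rho(T^\star)=0$, so

$$T^\star\le\Phi[\rho]\le T^{\rm total}\le2T^\star. \tag{4}$$

**Lemma 2.** *Let $\rho_0$ be simple, with $\rho_0(\tau)>0$, and let $0<g\le\tau$. There is a unique $\mu>0$ such that*

$$\Phi\big[\rho_0(s)-\mu(s-\tau+g)_+\big]=\tau .$$

*It depends continuously on the data and satisfies*

$$\frac{\rho_0(\tau)}{g}\le\mu\le\frac{2\tau\rho_0(0)}{g^2}.$$

*Proof.* Both trigger times exceed $\tau-g$, so they decrease strictly with $\mu$. At the stated lower bound, $T^\star=\tau$. At the upper bound, the integral of the margin over $[0,\tau]$ is nonpositive, so $T^{\rm total}\le\tau$. Existence, uniqueness and continuous dependence follow from the continuity and strict monotonicity of $\Phi$. ∎

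### A.2 The core and its schedule

The *core* consists of hubs $P_0,\dots,P_n$ and relays $X_{k,q}$, for $1\le k\le n$ and $1\le q\le m$. Relay $X_{k,q}$ is adjacent to $P_k$ and $P_{k-1}$. We call $P_k$ a *parent* of $X_{k,q}$, and $X_{k,q}$ a parent of $P_{k-1}$. The reverse relation is *child*. We write $w\sim v$ for adjacency within the core.

Put $h_k=m^kh$ and $\beta_k=h_0+\dots+h_k$, so that $\beta_n=H$. After time zero, the scheduled surfacings are

$$P_k:\ \beta_k+jh_k,\qquad X_{k,q}:\ \beta_{k-1}+(q-\gamma_{k,q})h_{k-1}+jh_k,\qquad j=0,1,\dots \tag{5}$$

The offsets $\gamma_{k,q}\in(0,\tfrac15]$ are chosen below. Let $t_v^1$ be the first positive scheduled time of $v$. The following facts are read off from (5).

- **(S1)** We have $h\le t_v^1\le H$, and $t_w^1>t_v^1$ for each parent $w$ of $v$. Adjacent agents share no positive scheduled time.
- **(S2)** After any positive scheduled time of $X_{k,q}$, its child next surfaces $\gamma_{k,q}h_{k-1}$ later. Its parent next surfaces $(m-q+\gamma_{k,q})h_{k-1}$ later.
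- **(S3)** After any positive scheduled time of $P_{k-1}$, each child next surfaces at an offset independent of that time. One parent $X_{k,q}$ next surfaces $(1-\gamma_{k,q})h_{k-1}$ later. All other parents next surface at least $1.8\,h_{k-1}$ later.

### A.3 Choosing the residuals of the core

Given numbers $A_v>0$, define the *nominal margin* of $v$ at a positive scheduled time by

$$A_v-\kappa\sum_{w\sim v}A_w(s-s_w)_+, \tag{6}$$

where $s_w$ is the time until the next scheduled surfacing of $w$. We choose the $A_v$ and the offsets so that, for every $v\ne P_n$, the value of $\Phi$ on (6) is the period of $v$ in (5).

Start with $A_{P_0}=1$. We proceed by induction on $k$, maintaining the property

$$\text{the }A_v\text{ of all descendants of }P_k\text{ sum to at most }A_{P_k}. \tag{7}$$

At stage $k\ge1$, write $a=A_{P_{k-1}}$, $\tau=h_{k-1}$ and $\theta=\kappa\tau$. By (2), $m\theta<1/(2m+4)$, and so $\theta<1/16$.

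*The hub $P_{k-1}$.* By (S3) and (7), its children subtract from its nominal margin an already determined function $b(s)$, with $0\le b(s)\le\kappa as$. For each $\gamma\in(0,\frac15]$, Lemma 2 with $g=\gamma\tau$ gives a number $B(\gamma)$, continuous in $\gamma$, such that

$$\Phi\big[a-b(s)-\kappa B(\gamma)\,(s-(1-\gamma)\tau)_+\big]=\tau \tag{8}$$

and

$$75a\le\frac{(1-\theta)a}{\gamma\theta}\le B(\gamma)\le\frac{2a}{\gamma^2\theta}. \tag{9}$$

For the margin in (8), we have $T^\star\le\tau$, and the integral up to $T^\star$ is at most $a\tau$. After $T^\star$, the slope is at most $-\kappa B(\gamma)$. Therefore

$$T^{\rm total}\le\tau+\sqrt{\frac{2a\tau}{\kappa B(\gamma)}}\le\tau+\tau\sqrt{\frac{2\gamma}{1-\theta}}<1.7\,\tau .$$

By (S3), including the other parents changes neither trigger time. So $P_{k-1}$ has the required period whenever $A_{X_{k,q}}=B(\gamma_{k,q})$ for all $q$.

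*The relays.* Apply Lemma 2 to $\rho_0(s)=B(\gamma)-\kappa a(s-\gamma\tau)_+$, with target length $m\tau$ and $g=(q-\gamma)\tau$. Here $\rho_0(m\tau)\ge B(\gamma)/2$ and $0.8\tau\le g\le m\tau$. We obtain a continuous function $C_q(\gamma)$ with

$$\Phi\big[B(\gamma)-\kappa a(s-\gamma\tau)_+-\kappa C_q(\gamma)\,(s-(m-q+\gamma)\tau)_+\big]=m\tau$$

and

$$(m+2)B(\gamma)\le\frac{B(\gamma)}{2m\theta}\le C_q(\gamma)\le\frac{4mB(\gamma)}{\theta}. \tag{10}$$

By (S2), relay $X_{k,q}$ has the required period if $A_{P_k}=C_q(\gamma_{k,q})$.

*Matching the relays to one parent.* By (9) and (10), $C_q(\gamma)\to\infty$ as $\gamma\to0$. Set

$$A_{P_k}=\max_qC_q(1/5).$$

For each $q$, the intermediate value theorem gives $\gamma_{k,q}\in(0,\frac15]$ with $C_q(\gamma_{k,q})=A_{P_k}$. Set $A_{X_{k,q}}=B(\gamma_{k,q})$.

By (10), each $A_{X_{k,q}}$ is at most $A_{P_k}/(m+2)$. The remaining descendants of $P_k$ contribute at most $2a\le A_{X_{k,1}}$, so (7) holds. This completes the induction. It also shows that all $A_v\ge1$, that the children of any $v$ have total at most $A_v$, and that

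$$A_{P_k}\le\frac{200m}{(\kappa h_{k-1})^2}\,A_{P_{k-1}}. \tag{11}$$

### A.4 The auxiliary agents

Attach two leaves $v^+$ and $v^-$ to each core agent $v$. Attach one more agent $z$ to $P_n^-$. The graph now has $3(m+1)n+4$ agents, and $d_{\max}\le2m+2$.

Number all the $v^-$ first. Next number the core, with parents before children. The $v^+$ and $z$ come last.

The leaf $v^+$ sets the length of the first dive of $v$. Let $\rho_0$ be (6) with $s_w=0$ for children and $s_w=t_w^1$ for parents. By (S1), $\rho_0(t_v^1)\ge(1-\kappa t_v^1)A_v$. Lemma 2 with $g=\tau=t_v^1$, together with (2), gives $E_v$ such that

$$\Phi[\rho_0(s)-\kappa E_vs]=t_v^1,\qquad(2m+3)A_v\le E_v\le\frac{2A_v}{\kappa h}. \tag{12}$$

The leaf $v^-$ keeps the residual of $v$ constant. Define

$$F_v=E_v+\sum_{w\sim v}A_w-d_vA_v,\qquad Z=3\sum_vA_v, \tag{13}$$

where $d_v$ is the degree in the full graph. Then $F_v\ge A_v$ for all $v$. Since $d_{P_n}=m+2$, we also have $F_{P_n}\ge3A_{P_n}$. By (7), $Z\le6A_{P_n}\le2F_{P_n}$.

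Prescribe the initial residuals

$$r_v=A_v,\qquad r_{v^+}=E_v,\qquad r_{v^-}=-F_v,\qquad r_z=-Z .$$

Each $v$ has $d_v-2$ neighbors in the core, so $\sum_v(A_v+E_v-F_v)=3\sum_vA_v$. The residuals therefore sum to zero. Since the graph is connected, they equal $-Lx(0)$ for some $x(0)$.

### A.5 The algorithm follows the schedule

At time zero no control is limited, so $u_i=r_i(0)$. By (1), each margin at time zero satisfies

$$\rho(s)\ge|r_i(0)|(1-d_is)-cs\sum_{j\in\mathcal N_i}|r_j(0)|.$$

For the agents $v^\pm$ other than $P_n^-$, this is at least $|r_i(0)|(1-\kappa s)$. For $P_n^-$, it is at least $F_{P_n}(1-\frac73\kappa s)$. Since $3H<3/(8\kappa)$, these margins are positive on $[0,3H]$.

Agent $z$ is served after its only neighbor and moves in the same direction. Its margin on $[0,3H]$ is thus at least $Z(1-s)>0$. Hence no auxiliary agent stops or surfaces in $(0,3H]$.

For the core, we use induction over the surfacings in $[0,H]$. Suppose that, up to a surfacing of $v$ at time $t$, the schedule has been followed and no velocity has changed. By (13),

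$$\dot r_v=\sum_{j\in\mathcal N_v}u_j-d_vu_v=0 .$$

So $r_v(t)=A_v$. All promises of $v$ equal $cA_v$, and it again chooses $u_v=A_v$. The terms linear in $s-t$ cancel in (1), leaving

$$\rho(s)=A_v-\sum_{j\in\mathcal N_v}(u_j+M_j)(s-t_j^{\rm next})_+,\qquad t\le s\le3H .$$

For $t>0$, this is the nominal margin (6), shifted by $t$. For $t=0$, the numbering makes it the margin in (12).

By (4), the trigger times of these prescribed margins occur before $3H$. They are therefore the trigger times of $\rho$. The resulting dive length lies in $[h,H]$, so neither $\delta$ nor $t_{\max}$ alters it, and $v$ next surfaces on schedule. The only surfacing not covered is that of $P_n$ at time $H$, whose outcome is irrelevant.

Since $P_0$ is scheduled at all multiples of $h$, this proves claims 1 and 2.

### A.6 Perturbations

Let $h>\delta$ and perturb $x(0)$ slightly. The auxiliary margins remain positive on $[0,3H]$.

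We again use induction over the finitely many scheduled surfacings in $[0,H]$. The order of service at time zero is fixed, and by (S1) there are no later ties between neighbors. Each agent therefore reads the records of the same dives as before.

Controls, promises and margins depend continuously on these records. So do the trigger times, because the unperturbed margin and its integral change sign at their first positive zeros. The constraints imposed by $\delta$ and $t_{\max}$ remain inactive.

Thus each of these surfacing times is continuous at the constructed initial state. The first $H/h$ surfacings of $P_0$ stay in $[0,H]$, which proves claim 3.

### A.7 The size of the initial state

Let $h=1/(8\kappa m^{n+1})$. Then $H<2h_n=1/(4m\kappa)$, so (2) holds. Substituting $\kappa h_{k-1}=m^{-(n-k+2)}/8$ into (11) gives

$$A_{P_n}\le12800^n\,m^{n^2+4n}\le m^{n^2+18n}.$$

Since the residuals sum to zero, (7) and (12) give

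$$\|r(0)\|_1=2\sum_v(A_v+E_v)\le\frac{12A_{P_n}}{\kappa h}=96\,m^{n+1}A_{P_n}.$$

For an edge with $x_i>x_j$, summing the residuals over $\{k:x_k\ge x_i\}$ shows that $x_i-x_j\le\|r\|_1$. Hence $R\le d_{\max}\sqrt N\,\|r(0)\|_1$. Using $d_{\max}\le3m$, $N\le7mn\le m^{n+4}$ and $288\le m^9$, we obtain

$$R\le m^{n^2+20n+13}\le m^{(n+10)^2}.$$

This proves claim 4. ∎

## B Proof of Proposition 2

Fix a compact interval $I$ of length at most one. For $\lambda>0$, let $\nu(\lambda)$ be the largest number, over all agents, of surfacings in $I$ with $|r_i|\ge\lambda$. We show that for every $K\ge1$,

$$\nu(\lambda)\le D\big(\nu(K\lambda)+\kappa K^2\big). \tag{14}$$

Fix an agent $i$. Call a surfacing, and the dive it starts, *large* if its residual has magnitude at least $K\lambda$. Call it *medium* if the magnitude lies in $[\lambda,K\lambda)$.

Mark the endpoints of $I$. Also mark every time in $I$ at which a large dive of $i$ or of a neighbor starts, expires or ends. Each agent has at most $\nu(K\lambda)+1$ large dives meeting $I$, so the number $p$ of marks satisfies

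$$p\le3(\Delta+1)\big(\nu(K\lambda)+1\big)+2 .$$

Agent $i$ surfaces at most once at each mark, and all its large surfacings in $I$ are at marks.

Let $J$ be an open interval between consecutive marks in which $i$ surfaces. Then $i$ is in no large dive during $J$. Each neighbor is of one of two kinds:

- It stays in a single large dive throughout $J$, with constant velocity.
- Throughout $J$, its speed is at most $K\lambda$ and its posted promise is at most $cK\lambda$.

Let $w$ be the sum of the velocities of the neighbors of the first kind, and put $\Gamma=\kappa\Delta K\lambda$. Almost everywhere in $J$,

$$|\dot r_i-w|\le\Gamma,\qquad|\rho'-e\,w|\le\Gamma. \tag{15}$$

The second inequality holds for every margin that $i$ computes in $J$, from the time it is computed.

Let $t<t'$ be medium surfacings of $i$ in $J$. The dive starting at $t$ lasts less than $1\le t_{\max}$. It therefore has $u_i\ne0$ and $T^\star\le t'$. Its margin falls from $|r_i(t)|$ to zero by time $T^\star$, so

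$$t'-t\ge\frac{|r_i(t)|}{|w|+\Gamma}. \tag{16}$$

*Case 1: $|w|\le2K\Gamma$.* By (16), $t'-t\ge1/(3\kappa\Delta K^2)$. So $J$ contains at most $1+3\kappa\Delta K^2|J|$ medium surfacings.

*Case 2: $|w|>2K\Gamma$.* The margin must decrease somewhere, so (15) forces $e\,w<0$, where $e=\operatorname{sgn}r_i(t)$. By (15) and (16),

$$e\,r_i(t')\le|r_i(t)|-(|w|-\Gamma)(t'-t)\le\frac{2\Gamma}{|w|+\Gamma}\,|r_i(t)|<\lambda .$$

Since $|r_i(t')|\ge\lambda$, the residual at $t'$ has the sign of $w$. But we have just shown that a medium surfacing followed by another one in $J$ has the opposite sign. So $J$ contains at most two medium surfacings.

Summing over the marks and the intervals between them gives

$$\nu(\lambda)\le p+2(p-1)+3\kappa\Delta K^2\le D\,\nu(K\lambda)+D+4+3\kappa\Delta K^2 .$$

This implies (14), because $\kappa K^2\ge2$.

Now put $\lambda_k=2R\,D^{-k(k-1)/4}$. By Lemma 1, $\nu(\lambda_0)=0$. Applying (14) with $K=D^{(k-1)/2}$ gives

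$$\nu(\lambda_k)\le D\,\nu(\lambda_{k-1})+\kappa D^k,$$

and hence $\nu(\lambda_k)\le\kappa kD^k$. By (3), $\lambda_\ell\le\varepsilon R$. Therefore $\nu(\varepsilon R)\le\kappa\ell D^\ell$. ∎

## C Proof of Proposition 3

We construct an execution in which the agents approach each other and surface alternately at times $t_1<t_2<\cdots$. Let $y_k$ be their distance at $t_k$, with $y_0=1$. We seek ratios $q_k=y_k/y_{k-1}\in(0,1)$, and write

$$\theta_k=\frac{q_k}{1+q_k},\qquad\omega_k=\frac{1+q_k}{c+q_k}\in[1/c,1].$$

Since the distances decrease, no control is limited. Both speeds equal one before $t_1$. On $[t_k,t_{k+1}]$, the speeds are $y_k$ and $y_{k-1}$. Hence

$$t_1=\frac{1-q_1}2,\qquad t_{k+1}-t_k=(1-q_{k+1})\,\theta_k. \tag{17}$$

The margin computed at $t_k$ falls linearly from $y_k$ to $y_{k+1}$ on $[t_k,t_{k+1}]$. Afterwards its slope is $-(y_k+cy_{k-1})$. This gives

$$T^\star=t_{k+1}+\theta_k\omega_kq_{k+1},\qquad T^{\rm total}=T^\star+\theta_k\sqrt{\omega_k(1-q_{k+1}^2)+\omega_k^2q_{k+1}^2}.$$

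Thus $t^{\rm ideal}=t_{k+2}$ exactly when $\theta_{k+1}=\psi_k(q)\,\theta_k$, where

$$\psi_k(q)=\frac{\omega_kq_{k+1}+\sigma\sqrt{\omega_k(1-q_{k+1}^2)+\omega_k^2q_{k+1}^2}}{1-q_{k+2}} .$$

Let $\bar q=(1-\sigma)/3$, and give $Q=[0,\bar q]^{\mathbb N}$ the product topology. The square root lies between $\omega_k$ and $1$, so on $Q$,

$$0<\frac\sigma c\le\psi_k(q)\le\frac{\sigma+\bar q}{1-\bar q}=\frac{1+2\sigma}{2+\sigma}<1. \tag{18}$$

For $q\in Q$, define a sequence $q'$ by

$$\theta_1'=\frac{\bar q}{1+\bar q},\qquad\theta'_{k+1}=\psi_k(q)\,\theta'_k,\qquad q'_k=\frac{\theta'_k}{1-\theta'_k}.$$

By (18), $q'\in Q$ and all its coordinates are positive. Each coordinate is a continuous function of finitely many coordinates of $q$, so the map $q\mapsto q'$ is continuous.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $q$ be a fixed point of our map. Define the times by (17), and take $t_1^0=t_1$ and $t_2^0=t_2$.

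All dives are shorter than $1\le t_{\max}$. By induction, the algorithm therefore generates exactly the times $t_k$. By (18), the $\theta_k$ decay geometrically, so the $t_k$ converge to a finite limit. ∎
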